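# Raising the reorder point can lower the stock in the $(r,q)$ lost sales system with Poisson demand and constant lead time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the average on hand inventory of the $(r,q)$ lost sales system increases with the reorder point. Demand is unit Poisson, lead time is constant, and several orders may be outstanding. Fix $q\ge2$ and let $r\to\infty$, with mean lead time demand asymptotic to $Kr$ for some $K>1$. We prove that the average inventory has exactly $q$ limit points, one for each residue of $r$ modulo $q$, and that they decrease strictly from residue $0$ to residue $q-1$. In this regime, raising $r$ by one lowers both the stock and the lost sales unless $q$ divides $r+1$. We deduce a rule for optimal policies. Fix the costs, and either impose a fill rate target or assume that the item is worth stocking. Then, for all sufficiently long lead times, $q$ divides $r+1$ in every best $(r,q)$ policy.

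## 1 Introduction

A retailer who raises the reorder point of an item expects to miss fewer customers, and to pay for this with more stock on the shelf. With backorders, that is what happens. We examine the second half of this expectation when unmet demand is lost. Bijvank and Vis (2011) survey lost sales models.

For unit Poisson demand and constant lead time, there are two classical solved cases of the $(r,q)$ system. These are $q=1$, where the Erlang loss formula applies (Karush, 1957), and $r<q$ (Hadley and Whitin, 1963). Within each of them the average inventory increases with $r$. For general $r$, Johansen and Thorstenson (2004) treat Erlang lead times numerically, and Johnston (2012) gives equilibrium equations. Hu (2026) proves that the better of an $(r,q)$ policy and not ordering is within a constant factor of optimal.

Our starting point is Johnston (2013), who expresses the average inventory through the fraction of sales lost and gives bounds on that fraction. The quantity $q\lfloor (r+q)/q\rfloor$ appears throughout his formulas. This suggests asking whether the residue of $r$ modulo $q$ still matters when $r$ is large, and whether it can outweigh an increase in $r$. We have not found the question in the literature, and his bounds cannot decide it.

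The answer to both parts is yes. Fix $q\ge 2$, and let the lead time and $r$ grow in proportion, so that the fill rate tends to any fixed number in $(0,1)$. Then the average inventory falls at $q-1$ of every $q$ successive increases of $r$. As a consequence, for fixed costs and long lead times, the best $(r,q)$ policy has $r+1$ divisible by $q$, provided there is a fill rate target or the item is worth stocking.

The informal reason is that each batch triggers its own replacement a fixed number of sales after it is opened. Raising $r$ within a period reduces that number and makes deliveries more regular. The value of regular deliveries under long lead times is known from work on constant-order policies (Goldberg et al., 2016).

The proofs use last-passage percolation. Its connection with queues in series is classical (Glynn and Whitt, 1991), and the transform (2) below is of the kind that gives the mean wait in a long series of queues (Baccelli et al., 2000). The main new ingredient is an exchange inequality, Lemma 3, which compares weights on edges with weights on vertices. To make the comparison strict we adapt the enhancement idea of Aizenman and Grimmett (1991) and the local modification idea of van den Berg and Kesten (1993).

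Section 2 expresses the performance measures through the order epochs. Section 3 finds the limits of the average inventory, and Section 4 orders them. Section 5 treats optimal policies. Section 6 measures the effect when the load is heavy.

### 1.1 Notation

Time is scaled so that the demand rate is $1$. A $\Gamma(m)$ variable is a sum of $m$ independent exponentials of mean $1$, and is $0$ when $m=0$.

| Symbol | Meaning |
|---|---|
| $r\ge0$, $q\ge1$ | Reorder point and order quantity (integers). |
| $x>0$ | Lead time, equal to the mean lead time demand. |
| $n$ | $\lfloor (r+q)/q\rfloor$, the largest number of outstanding orders. |
| $a$ | The residue of $r$ modulo $q$, with $0\le a<q$. |
| $b$ | $q-a=nq-r$. Thus $b=1$ exactly when $q$ divides $r+1$. |
| $\gamma$ | Long run fraction of demand lost. |
| $L$ | Long run average on hand inventory. |
| $t_k$ | Epoch at which order $k$ is placed. |

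## 2 Relationship between $\gamma$, $L$ and the order epochs

Start at $t_0=0$ with order $0$ just placed and no other order outstanding. This state is reached almost surely from any other, so the choice does not affect long run averages.

Just after order $k-1$ is placed, the inventory position is $nq+a$ and at least $a$ units are on hand. The next $a$ customers are therefore served, which takes a time $A_k$. The position is now $nq$, and the shelf is empty exactly when order $k-n$ is still outstanding. Once that order is in, the next $b$ customers are served, which takes a time $B_k$, and order $k$ is placed. Hence

$$t_k=\max\{t_{k-1}+A_k,\ t_{k-n}+x\}+B_k, \tag{1}$$

with $t_k=-\infty$ for $k<0$. By the strong Markov property, the variables $A_k\sim\Gamma(a)$ and $B_k\sim\Gamma(b)$ are all independent.

By (1), $t_k$ is the greatest weight of a path from $0$ to $k$ in the integers. A *short* step $l-1\to l$ weighs $A_l+B_l$, and a *long* step $l-n\to l$ weighs $x+B_l$. These greatest weights are superadditive, and $0\le\mathbb Et_k\le k(q+x)$. By the subadditive ergodic theorem (Kingman, 1968), there is a constant $c$ such that $t_k/k\to c$ almost surely and in mean, and $\mathbb Et_k\le kc$ for every $k$. Put

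$$\epsilon=c-q,\qquad w=nc-x-b .$$

Thus $\epsilon$ is the mean number of sales lost per order, and $w$ is the mean time a delivered batch waits behind older stock. We have $nc\ge\mathbb Et_n=b+\mathbb E\max\{x,\Gamma(r)\}$, so $\epsilon>0$ and $w\ge0$.

Since $kq$ units are sold by epoch $t_k$, we have $1-\gamma=q/c$. Theorem 1(d) of Johnston (2013), a consequence of Little's law, states that
$$L=(1-\gamma)\Big(r+\frac{q+1}2-x\Big)+\gamma nq .$$
Substituting the definitions gives the following form of it.

**Theorem 1.** *For all $r$, $q$ and $x$:*

*a) $\gamma=\epsilon/(q+\epsilon)$;*

*b) $n\epsilon=x-r+w$;*

*c) $L=(1-\gamma)\big(\frac{q+1}{2}+w\big)$.*

*Remark.* If $D$ is Poisson with mean $x$, the bounds stated by Johnston (2013) become
$$\mathbb E(r-D)^+\le w\le \mathbb E[r-D\mid D\le r].$$
Neither side involves $q$. When $r\to\infty$ and $x/r\to K>1$, the two sides tend to $0$ and $1/(K-1)$, so they do not separate the residues.

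We use neither bound, and we note a gap in the proof of the upper one. Lemma 2 of that paper asserts that advancing the pipeline of a lead time reducing system once cannot lower its integrated stock. Take $r=q=1$ with one order outstanding, advance that order by $d$, and let one customer arrive before it is due. The order is delivered at that customer's epoch in both copies. In the advanced copy the forced reduction is smaller by $d$, so the new order arrives $d$ later. This refutes the lemma, though not the bound.

## 3 A limit for $L$

Fix $q$ and $b$. Give each point $z\in\mathbb Z_+^2$ independent weights $A_z\sim\Gamma(q-b)$ and $B_z\sim\Gamma(b)$. Paths move right or up. A right step into $z$ weighs $A_z+B_z$, and an up step into $z$ weighs $B_z$. Let $T_b(i,j)$ be the greatest weight of a path from $(0,0)$ to $(i,j)$. Define

$$\mu_b(i,j)=\mathbb ET_b(i,j)-iq-jb,\qquad W_b(\epsilon)=\sup_{i\ge0,\ j\ge1}\frac{\mu_b(i,j)-i\epsilon}{j}\quad(\epsilon>0). \tag{2}$$

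The function $W_b$ depends only on $q$ and $b$. Concatenating paths gives $\mu_b(mi,mj)\ge m\mu_b(i,j)$ for positive integers $m$.

**Theorem 2.** *a) Every $(r,q)$ system satisfies*
$$\sup_{0\le i<n,\ j\ge1}\frac{\mu_b(i,j)-i\epsilon}{j}\ \le\ w\ \le\ W_b(\epsilon).$$

*b) Fix $q$ and $b$. If $r\to\infty$ in the corresponding residue class and $x/r\to K\in(1,\infty)$, then*
$$\epsilon\to q(K-1),\qquad w\to W_b\big(q(K-1)\big),\qquad L\to\frac1K\Big(\frac{q+1}2+W_b\big(q(K-1)\big)\Big).$$

### 3.1 Proof of the limit

We first check that $W_b$ is finite.

**Lemma 1.** *The function $W_b$ is nonincreasing and continuous on $(0,\infty)$, and*
$$\frac1\epsilon\le W_b(\epsilon)\le\frac q\epsilon+\frac{(b-1)\epsilon}{q}.$$

*Proof.* Write $\mu^{\exp}$ for the function $\mu_b$ with $q=b=1$. Rost (1981) proved that $\mu^{\exp}(mi,mj)/m\to2\sqrt{ij}$. By superadditivity, $\mu^{\exp}(i,j)\le2\sqrt{ij}$.

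Replace each $A_z$, and all but one of the exponential summands of each $B_z$, by their means. Jensen's inequality gives $\mu_b\ge\mu^{\exp}$. Hence $W_b(\epsilon)\ge\sup_{s\ge0}(2\sqrt s-s\epsilon)=1/\epsilon$.

For the upper bound, map $z=(i,j)$ to the point $(qi+(b-1)j,\ j)$ of a lattice with exponential vertex weights. Realize $B_z$ as the sum of the $b$ consecutive weights in row $j$ that end at this point, and $A_z$ as the sum of the $q-b$ weights before those. A right step becomes $q$ right steps. An up step becomes one up step followed by $b-1$ right steps. Weights are preserved, so
$$\mu_b(i,j)\le2\sqrt{(qi+(b-1)j)j}\le\big(qi+(b-1)j\big)\frac\epsilon q+\frac{jq}{\epsilon}.$$

Finally, $W_b$ is a finite supremum of nonincreasing affine functions. It is therefore nonincreasing, convex and continuous. ∎

Give the point $(i,j)$ the *label* $i+nj$. Let $T^\circ(i,j)$ be the greatest path weight when all points with label $l$ share the variables $A_l,B_l$ of (1). Right steps correspond to short steps and up steps to long steps, so

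$$t_k=\max_{i+nj=k}\{T^\circ(i,j)+jx\}. \tag{3}$$

**Lemma 2.** *For fixed $r$, $q$ and $x$, as $k\to\infty$,*
$$\mathbb Et_k\le\max_{i+nj=k}\{\mathbb ET_b(i,j)+jx\}+O(k^{3/4}).$$

*Proof.* Replace the shared variables in (3) by independent copies, one variable $X$ at a time. Labels increase strictly along a path, so a path collects $X$ at most once. Given the other variables, the maximum has the form $\max\{v_0,\max_z(v_z+X)\}$. The replacement changes its distribution function at $t\ge v_0$ from $\min_z\mathbb P(X\le t-v_z)$ to $\prod_z\mathbb P(X\le t-v_z)$, which cannot lower its mean. Thus
$$\mathbb Et_k\le\mathbb E\max_{i+nj=k}\{T_b(i,j)+jx\}.$$

A locally Lipschitz function $F$ of independent exponentials of mean $1$ satisfies the Poincaré inequality
$$\operatorname{Var}F\le4\,\mathbb E|\nabla F|^2 \tag{4}$$
(see Bobkov and Ledoux, 1997). For $F=T_b(i,j)-\mathbb ET_b(i,j)$ we have $|\nabla F|^2\le qk$. Applying (4) to $F$ and to $F^2$ gives $\mathbb EF^4\le80q^2k^2$. There are at most $k+1$ endpoints, so the largest $|F|$ has mean $O(k^{3/4})$. ∎

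*Proof of Theorem 2.* For $k=i+nj$, the definitions of $\epsilon$ and $w$ give
$$\mathbb ET_b(i,j)+jx-kc=\mu_b(i,j)-i\epsilon-jw. \tag{5}$$

If $i<n$, the labels in $[0,i]\times[0,j]$ are distinct, so $T^\circ(i,j)$ has the law of $T_b(i,j)$. By (3) and $\mathbb Et_k\le kc$, the left side of (5) is at most $0$. This is the lower bound in a).

Suppose that $w>W_b(\epsilon)$. By continuity there is $\delta\in(0,\epsilon)$ with $W_b(\epsilon-\delta)\le w-\delta$. The right side of (5) is then at most $-\delta(i+j)\le-\delta k/n$. This includes $j=0$, since $\mu_b(i,0)=0$. Lemma 2 now gives $c\le c-\delta/n$, a contradiction. This proves a).

In b), Theorem 1 gives $\epsilon\ge(x-r)/n\to q(K-1)>0$. Hence $w\le W_b(\epsilon)$ stays bounded, and $\epsilon=(x-r+w)/n\to q(K-1)$. The upper bound in a) gives $\limsup w\le W_b(q(K-1))$. Every fixed $(i,j)$ is eventually allowed in the lower bound, which gives the matching $\liminf$. The limit of $L$ follows from Theorem 1. ∎

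## 4 An ordering of the limits

Raising $r$ by one replaces $b$ by $b-1$, except that $b=1$ is replaced by $b=q$. The direction in which the limit of $L$ moves is therefore decided by the order of the functions $W_b$.

**Theorem 3.** *For every $q\ge2$ and every $\epsilon>0$,*
$$W_1(\epsilon)<W_2(\epsilon)<\dots<W_q(\epsilon).$$

**Corollary.** *Fix $q\ge2$ and $1<K_1\le K_2<\infty$. There are $r_0$ and $\delta>0$ such that the following hold whenever $r\ge r_0$ and $K_1r\le x\le K_2r$. Both systems compared have the same $q$ and $x$.*

*a) If $q$ does not divide $r+1$, then $L(r+1)\le L(r)-\delta$ and $\gamma(r+1)<\gamma(r)$.*

*b) If $q$ divides $r+1$, then $L(r+1)\ge L(r)+\delta$.*

*Proof.* Any sequence of such systems with $r\to\infty$ has a subsequence on which $b$ is constant and $x/r\to K\in[K_1,K_2]$. Let $b'$ be the value of $b$ for $r+1$. By Theorem 2,
$$w(r+1)-w(r)\to W_{b'}\big(q(K-1)\big)-W_b\big(q(K-1)\big),$$
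and $L(r+1)-L(r)$ tends to $1/K$ times this limit. By Theorem 3 the limit is negative in case a) and positive in case b). This proves the statements about $L$.

In case a) both systems have the same $n$. Theorem 1 gives $n(\epsilon(r+1)-\epsilon(r))=-1+w(r+1)-w(r)$, which is eventually negative. ∎

### 4.1 Moving weight from edges to vertices

Passing from $b$ to $b+1$ removes one exponential from each horizontal edge and adds one to each vertex. The next lemma makes this change in a single row. The terms $U_m$ record the slack that will make the comparison strict.

**Lemma 3.** *Let $X_0,\dots,X_M$ be independent exponentials of mean $1$. For $0\le j\le k\le M$, let $v(j,k)\in[-\infty,\infty)$ be constants, not all $-\infty$. For $0\le m<M$ put*
$$U_m=\min\{v(m,m),\,v(m+1,m+1)\}+\tfrac1{12}\quad\text{if }X_m\ge1,$$
*and $U_m=-\infty$ otherwise. Then*
$$\mathbb E\max\Big\{\max_{j\le k}\Big(v(j,k)+\sum_{j\le i<k}X_i\Big),\ \max_{m<M}U_m\Big\}\ \le\ \mathbb E\max_{j\le k}\Big(v(j,k)+\sum_{j\le i\le k}X_i\Big)-1 .$$

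*Proof.* For $0\le m\le M$ define
$$\Phi_m=\max\Big\{\max_{j\le k}\Big(v(j,k)+\sum_{j\le i<k}X_i+(X_k-X_m)\mathbf 1_{k>m}\Big),\ \max_{i<m}U_i\Big\}.$$
The left side of the lemma is $\mathbb E\Phi_M$ and the right side is $\mathbb E\Phi_0$. We show that $\mathbb E\Phi_{m+1}\le\mathbb E\Phi_m$.

Condition on every variable except $X_m$ and $X_{m+1}$. Sort the terms into four classes:

1. $k\le m$, together with the $U_i$ for $i<m$;
2. $j\le m<k$;
3. $j=m+1$;
4. $j\ge m+2$.

In the last three classes, the term of $\Phi_m$ is $v(j,k)+\sum_{j\le i\le k}X_i-X_m$. The term of $\Phi_{m+1}$ is the same with $X_{m+1}$ subtracted in place of $X_m$. Hence there are constants $v_1,\dots,v_4\in[-\infty,\infty)$, not all $-\infty$, such that
$$\Phi_{m+1}=\max\{f(X_m,X_{m+1}),\,U_m\},\qquad \Phi_m=g(X_{m+1},X_m),$$
where
$$f(\alpha,\beta)=\max\{v_1,\ v_2+\alpha,\ v_3,\ v_4-\beta\},$$
$$g(\alpha,\beta)=\max\{v_1,\ v_2+\alpha,\ v_3+\alpha-\beta,\ v_4-\beta\}.$$
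Moreover $v_1\ge v(m,m)$ and $v_3\ge v(m+1,m+1)$.

For $\alpha>\beta$ put $d=\alpha-\beta$, $\phi(y)=\max\{v_1,y\}$, and
$$u=\max\{v_2+\beta,\ v_3-d,\ v_4-\alpha\},\qquad u'=\max\{v_2+\beta,\ v_3,\ v_4-\alpha\}.$$
Since $u\le u'$ and $\phi$ is convex,
$$\begin{aligned}\Delta(\alpha,\beta)&:=g(\alpha,\beta)+g(\beta,\alpha)-f(\alpha,\beta)-f(\beta,\alpha)\\&=[\phi(u'+d)-\phi(u')]-[\phi(u+d)-\phi(u)]\ \ge0 .\end{aligned}$$
The pair $(X_m,X_{m+1})$ is exchangeable, so
$$\mathbb Eg-\mathbb Ef=\iint_{\alpha>\beta>0}\Delta(\alpha,\beta)\,e^{-\alpha-\beta}\,d\alpha\,d\beta\ \ge0. \tag{6}$$

It remains to show that (6) is at least $\mathbb E(U_m-f)^+$. We may assume that $U_m>f$ with positive probability. Then $v_1$ is finite, and after subtracting a constant, $v_1=0$. We have $U_m\le\min\{0,v_3\}+\frac1{12}$, so the event $U_m>f$ requires
$$|v_3|<\tfrac1{12},\qquad v_2<-\tfrac{11}{12},\qquad X_m\ge1,\qquad X_{m+1}>v_4-\tfrac1{12}.$$
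On this event $U_m-f\le\frac1{12}$. Therefore
$$\mathbb E(U_m-f)^+\le\tfrac1{12}e^{1/12}e^{-1-v_4^+}<0.1\,e^{-1-v_4^+}.$$

Now take $\beta\le\frac14$ and $\alpha\ge1+v_4^+$. Then $d\ge\frac34$, $u\le-\frac23$ and $u'=v_3$, so
$$\Delta\ge\big(d-\tfrac1{12}\big)-\tfrac1{12}-\big(d-\tfrac23\big)=\tfrac12 .$$
Hence (6) is at least $\frac12(1-e^{-1/4})e^{-1-v_4^+}>0.11\,e^{-1-v_4^+}$. ∎

### 4.2 Proof of the ordering

Fix $1\le b<q$ and an endpoint $(M,N)$. Put $\ell=M+N$ and $T_b=T_b(M,N)$. Single out one exponential summand of each $A_z$ and call it *movable*.

A *block* is a rectangle inside $[0,M]\times[0,N]$ with opposite corners $z$ and $z'=z+(1,2)$. Its *left route* goes from $z$ up, up, right. Its *right route* goes from $z$ right, up, up. Neither route uses the horizontal edge in the middle row of the block. The block is *marked* if

- the weights of the two routes differ by at most $\frac1{24}$, and
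- the movable variable on the middle horizontal edge is at least $1$.

Fix $\sigma\in\{0,1,2\}$. Give a path a bonus of $\frac1{24}$ for each marked block whose left route it contains and whose middle row is congruent to $\sigma$ modulo $3$. Let $T^\sigma$ be the greatest total of weight and bonuses over paths from $(0,0)$ to $(M,N)$.

**Claim 1.** $\mathbb ET^\sigma\le\mathbb ET_{b+1}(M,N)-N$.

*Proof of Claim 1.* Consider a row $y\ge1$, and let $X_i$ be the movable variable on its edge from column $i$ to column $i+1$. Let $X_M$ be one further independent exponential. A path that enters the row at column $j$ and leaves it at column $k$ collects $\sum_{j\le i<k}X_i$. To *convert* the row is to replace this sum by $\sum_{j\le i\le k}X_i$ and to cancel the bonuses of blocks with middle row $y$.

In row $0$ a path takes only right steps, whose weights have the same law for every $b$. Converting rows $1,\dots,N$ therefore turns $T^\sigma$ into a copy of $T_{b+1}(M,N)$. We convert the rows congruent to $\sigma$ first and the others afterwards. It suffices to show that each conversion raises the mean by at least $1$.

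When row $y$ is to be converted, condition on everything except its variables $X_i$. The marks that still matter in blocks with other middle rows do not involve these variables. Let $v(j,k)$ be the best total among paths that cross row $y$ from column $j$ to column $k$, omitting the $X_i$ and any bonus with middle row $y$.

Suppose a path earns a bonus with middle row $y$, at the block with $z=(m,y-1)$. Then $X_m\ge1$. The path meets row $y$ only in column $m$, so its total is at most $v(m,m)+\frac1{24}$.

Switch this path to the right route. It now meets row $y$ only in column $m+1$, and its weight falls by at most $\frac1{24}$. It keeps its other bonuses, because their blocks avoid rows $y-1$, $y$ and $y+1$. So the original total is also at most $v(m+1,m+1)+\frac1{12}$.

Every path with a bonus in row $y$ thus has total at most $\max_mU_m$, and Lemma 3 gives the required increase. For a row without bonuses, Lemma 3 applies with the $U_m$ discarded. ∎

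Let $\pi^*$ be the almost surely unique path attaining $T_b$.

**Claim 2.** *For every $\delta>0$ there are $\eta>0$ and $\ell_0$, depending only on $q$, $b$ and $\delta$, with the following property. If $\ell\ge\ell_0$ and $\mu_b(M,N)\ge\delta\ell$, then the expected number of marked blocks whose left route lies on $\pi^*$ is at least $\eta\ell$.*

*Proof of Claim 2.* We first show that $\pi^*$ turns often. A *corner* is an up step followed immediately by a right step. Let $\nu(\pi)$ be the number of corners of $\pi$. Exactly $\binom M\nu\binom N\nu$ paths have $\nu$ corners, so
$$\sum_\pi\theta^{4\nu(\pi)}\le(1+\theta^2)^\ell\qquad(\theta>0).$$
The centred weight $S(\pi)$ of a path is a centred sum of at most $q\ell$ exponentials. Hence $\mathbb Ee^{\theta S(\pi)}\le e^{q\theta^2\ell}$ for $0<\theta\le\frac12$. Summing over paths,
$$\mathbb E\big[e^{\theta S(\pi^*)}\theta^{4\nu(\pi^*)}\big]\le e^{(q+1)\theta^2\ell}.$$
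By Jensen's inequality,
$$\theta\mu_b(M,N)-4\log(1/\theta)\,\mathbb E\nu(\pi^*)\le(q+1)\theta^2\ell .$$
Taking $\theta=\min\{\frac12,\frac{\delta}{2q+2}\}$ gives $\mathbb E\nu(\pi^*)\ge\eta_1\ell$, with $\eta_1>0$ depending only on $q$ and $\delta$.

Cut $\pi^*$ after the right step of every second corner. Discard the first piece and any incomplete last piece. At least $\nu(\pi^*)/2-2$ pieces remain, each with at least two up steps and two right steps.

The *load* of a piece is its weight plus the variable $B$ at its initial vertex. The loads sum to at most $2T_b$, and Lemma 1 with $\epsilon=1$ gives $\mathbb ET_b\le3q\ell$. Put $R=48q/\eta_1$. The expected number of pieces with load above $R$ is at most $\eta_1\ell/8$. For $\ell\ge\ell_0=16/\eta_1$, the expected number with load at most $R$ is therefore at least $\eta_1\ell/4$.

The *block variables* at $z\ne(0,0)$ are the six $B$'s at the vertices of the block and the three $A$'s on its horizontal edges. Set them to zero, and call the resulting greatest path weight $T^0$. Let $F_z$ be the event that some path through both $z$ and $z'$ then has weight at least $T^0-R$. This event is independent of the block variables.

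If a piece of load at most $R$ starts at $z$, then $F_z$ occurs. Indeed, we can reroute that piece through $z'$ and keep the rest of $\pi^*$. The rest uses no block variable except $B_z$, and all weights are nonnegative. With the block variables set to zero, the new path weighs at least $T_b-R\ge T^0-R$. Consequently
$$\sum_z\mathbb P(F_z)\ge\eta_1\ell/4 .$$

Let $H_z$ be the following event for the block variables:

- $B_z>R+9$ and $B_{z'}>R+9$, and the other four $B$'s are at most $0.001$;
- the bottom $A$ lies in $[3,\,3.001]$ and the top $A$ lies in $[3.01,\,3.02]$;
- the middle $A$ is at most $2$, and its movable summand is at least $1$.

Its probability $\eta_2$ is positive and does not depend on $z$.

On $H_z$, the seven block variables other than $B_z$ and $B_{z'}$ sum to less than $9$. A path missing $z$ weighs at most $T^0+B_{z'}+9$, and a path missing $z'$ weighs at most $T^0+B_z+9$. On $F_z\cap H_z$, some path through both points weighs at least $T^0-R+B_z+B_{z'}$, which exceeds both bounds. So $\pi^*$ passes through $z$ and $z'$.

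On $H_z$ the left route is the heaviest of the three routes from $z$ to $z'$. It exceeds the right route by at most $0.022<\frac1{24}$. Hence on $F_z\cap H_z$ the block is marked and its left route lies on $\pi^*$. The claim follows with $\eta=\eta_1\eta_2/4$. ∎

*Proof of Theorem 3.* Fix $\epsilon>0$ and put $\delta=\min\{\epsilon,1/(2\epsilon)\}$. Let $\eta$ and $\ell_0$ be given by Claim 2. For $0<\zeta<1/(2\epsilon)$, choose $(M,N)$ with $N\ge1$ and
$$\mu_b(M,N)\ge M\epsilon+N\big(W_b(\epsilon)-\zeta\big).$$
This inequality persists for multiples of $(M,N)$, so we may assume $\ell\ge\ell_0$. By Lemma 1, $\mu_b(M,N)\ge\delta\ell$.

Evaluate the three totals $T^\sigma$ on $\pi^*$. Claim 2 gives
$$\sum_\sigma\mathbb ET^\sigma\ge3\,\mathbb ET_b+\eta\ell/24 .$$
By Claim 1, $\mu_{b+1}(M,N)\ge\mu_b(M,N)+\eta\ell/72$. Hence $W_{b+1}(\epsilon)\ge W_b(\epsilon)-\zeta+\eta/72$. Since $\eta$ does not depend on $\zeta$, letting $\zeta\to0$ completes the proof. ∎

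## 5 A divisibility rule for optimal policies

Let $h>0$ be the holding cost rate, $p\ge0$ the cost of a lost sale, and $\kappa\ge0$ the cost of an order. The long run cost per unit time is
$$C=hL+p\gamma+\kappa(1-\gamma)/q .$$
Put $e(q)=h(q+1)/2+\kappa/q$. By Theorem 1,

$$C=p\gamma+(1-\gamma)\big(e(q)+hw\big)=\frac{p\epsilon+q\,(e(q)+hw)}{q+\epsilon}=:\Psi(q,\epsilon,w). \tag{7}$$

Fix $\gamma_0\in(0,1]$, and call a policy *feasible* if $\gamma\le\gamma_0$. When $\gamma_0=1$ there is no service constraint, and we then assume $p>\min_qe(q)$. Without that assumption, (7) shows that no $(r,q)$ policy is cheaper than losing all demand.

**Theorem 4.** *Fix $h,p,\kappa,\gamma_0$ as above. There are $x_0$ and $\delta>0$ such that the following holds for every $x\ge x_0$. The minimum of $C$ over feasible pairs $(r,q)$ is attained, and every feasible pair in which $q$ does not divide $r+1$ costs at least $\delta$ more than the minimum.*

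*Proof.* Let $C^*$ be the infimum of $\Psi(q,\epsilon,W_1(\epsilon))$ over $q\ge1$ and $\epsilon>0$ with $\epsilon/(q+\epsilon)\le\gamma_0$. Here $W_1$ is the function belonging to that $q$. By continuity, the infimum is unchanged if the constraint is made strict. When $\gamma_0=1$, the bound $W_1(\epsilon)\le q/\epsilon$ gives $C^*<p$.

Given $(q,\epsilon)$ satisfying the strict constraint, choose $r\equiv-1\pmod q$ with $x/r\to1+\epsilon/q$. By Theorem 2, these policies are eventually feasible and their cost tends to $\Psi(q,\epsilon,W_1(\epsilon))$. The optimal cost therefore has $\limsup$ at most $C^*$ as $x\to\infty$.

Choose $C'>C^*$, with $C'<p$ if $\gamma_0=1$. Consider the feasible policies with $C\le C'$. For them, $1-\gamma$ is at least $1-\gamma_0$ if $\gamma_0<1$, and at least $1-C'/p$ if $\gamma_0=1$. By (7) and Theorem 1, their $q$, $w$ and $\epsilon$ are bounded uniformly in $x$. Also $r\le x+w$, so there are finitely many of them for each $x$. Hence the minimum is attained when $x$ is large.

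Suppose the theorem fails. Then there are feasible policies with $x\to\infty$, $b\ge2$ and $\limsup C\le C^*$. Pass to a subsequence on which $q$ and $b$ are constant, $\epsilon\to\epsilon_*$ and $w\to w_*$.

Since $n=(x+b+w)/(q+\epsilon)\to\infty$, Theorem 2a) gives
$$\mu_b(i,j)\le i\epsilon_*+jw_*\qquad(i\ge0,\ j\ge1).$$
If $\epsilon_*$ were $0$, then $W_b$ would be bounded, contrary to Lemma 1. So $\epsilon_*>0$, and Theorem 3 gives $w_*\ge W_b(\epsilon_*)>W_1(\epsilon_*)$. Then $\lim C=\Psi(q,\epsilon_*,w_*)>C^*$, a contradiction. ∎

*Remark.* The conclusion is not explained by $q=1$ being optimal. For example, with $h=1$, $\kappa=50$, $p=20$ and $\gamma_0=1$, we have $e(10)<p<e(1)$, so $q=1$ is not optimal.

Also, $\gamma(r+1)-\gamma(r)\to0$ uniformly in the range of the Corollary. For fixed $q\ge2$ and large $x$, every $r\equiv-1\pmod q$ in that range is therefore a strict local minimum of $C$. A search that assumes a single minimum in $r$ is not valid there.

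## 6 The size of the effect

Under heavy load, the waiting time $w$ is asymptotically proportional to $b$. This holds both for the limits of Section 3 and for a fixed policy.

**Theorem 5.** *a) For fixed $q$ and $b$, $\epsilon W_b(\epsilon)\to b$ as $\epsilon\to\infty$.*

*b) For fixed $r$ and $q$, $xw\to b(n-1)$ as $x\to\infty$, and*
$$L=\frac{nq(q+1)}{2x}+\frac{nqb}{x^2}\Big(n-\frac{q+3}{2}\Big)+o(x^{-2}).$$

By a), the ratio $W_q/W_1$ between the worst and the best residue tends to $q$. For b), suppose that $q$ does not divide $r+1$ and that $x$ is large. Then raising $r$ by one lowers $L$ if $n>(q+3)/2$, and raises $L$ if $n<(q+3)/2$. For instance, the $(5,2)$ policy holds less stock than the $(4,2)$ policy for all sufficiently long lead times.

*Proof of a).* Let $V$ be the function (2) for the lattice with $q=b$, which has only $\Gamma(b)$ vertex weights. By superadditivity, $V(\epsilon)=\sup_{s\ge0}(\varphi(s)-s\epsilon)$, where $\varphi(s)$ is the limit of $\mu_b(\lfloor ms\rfloor,m)/m$ for that lattice.

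Martin (2004) proves the following for independent, identically distributed vertex weights $X\ge0$ with $\int_0^\infty\mathbb P(X>t)^{1/2}dt<\infty$. The function $\varphi$ is concave, and $\varphi(s)=2\sqrt{s\operatorname{Var}X}+o(\sqrt s)$ as $s\downarrow0$. By concavity, the supremum defining $V$ is confined to arbitrarily small $s$ when $\epsilon$ is large. Hence $\epsilon V(\epsilon)\to b$.

Jensen's inequality gives $W_b\ge V$. In the other direction, maximize the $B$ weights and the $A$ weights separately. Since $\mathbb Ee^{A_z/2}=2^a$, the greatest $A$ weight of a path to $(i,j)$ has mean at most
$$2\log\Big(\tbinom{i+j}{i}2^{ai}\Big)\le i(2a+4\log\epsilon)-2j\log(1-\epsilon^{-2})\qquad(\epsilon>1).$$
Here we used $\binom{i+j}{i}u^i(1-u)^j\le1$ with $u=\epsilon^{-2}$. Thus $W_b(\epsilon)\le V(\epsilon-2a-4\log\epsilon)+O(\epsilon^{-2})$, which proves a). ∎

*Proof of b).* A long step that jumps over a given integer can be replaced by $n$ short steps, with a loss of at most $x$. Doing this at the multiples of $nm$ gives $\mathbb Et_{nm}\le nmc\le\mathbb Et_{nm}+x$. With $Y=(t_{nm}-m(x+b))/x$, this reads
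$$\mathbb EY\le mw/x\le\mathbb EY+1. \tag{8}$$

Fix $s>0$ and take $m=\lceil sx^2/b\rceil$. For each residue of $k$ modulo $n$, form the partial sums of $(B_k-b)/x$, with time step $b/x^2$. By Donsker's theorem and Skorokhod representation, we may assume that these converge uniformly on $[0,s]$ to independent standard Brownian motions $Z_l$, indexed modulo $n$. We may also assume that $\max_{k\le nm}(A_k+B_k)/x\to0$.

A path from $0$ to $nm$ has $I$ short steps, where $n$ divides $I$. Let $s_1\le\dots\le s_I$ be their rescaled times, and put $s_0=0$ and $s_{I+1}=s$. The value that this path gives to $Y$ is
$$\sum_{l=0}^I\big(Z_l(s_{l+1})-Z_l(s_l)\big)-\frac In \tag{9}$$
up to an error $o(1)(I+1)$, uniformly over paths. By Hölder continuity the sum is $O((I+1)^{2/3})$, so only bounded $I$ matter. For fixed $I$, every choice of times can be approximated by paths. Hence $Y$ converges in law to the supremum $\mathcal Y_s$ of (9), whose law depends only on $n$ and $s$.

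By (4), $\operatorname{Var}Y\le4qnm/x^2=O(1)$. Together with convergence in law, this gives $\mathbb EY\to\mathbb E\mathcal Y_s$. By (8), every limit point of $xw/b$ lies in $[\mathbb E\mathcal Y_s/s,\ (\mathbb E\mathcal Y_s+1)/s]$. Since $s$ is arbitrary, $xw/b$ converges to a limit that depends only on $n$.

To identify the limit, take $q=1$ and $r=n-1$. The Erlang loss formula gives $w=\mathbb E[r-D\mid D\le r]$, with $D$ Poisson of mean $x$, so $xw\to n-1$. The expansion of $L$ follows from Theorem 1c) and $1-\gamma=nq/(x+b+w)$. ∎

## 7 Conclusions

When the lead time is long and a fixed positive fraction of demand is lost, the residue of $r$ modulo $q$ has a lasting effect on the average inventory. In that regime, a reorder point with $r+1$ not divisible by $q$ can be raised with a gain in both stock and service. Under the assumptions of Theorem 4, the search for the best $(r,q)$ policy can be restricted to $r=nq-1$ once the lead time is long enough.

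Our thresholds $r_0$ and $x_0$ are not explicit, and we have no closed form for $W_b$ when $q\ge2$. The costs and the service target in Theorem 4 are held fixed as the lead time grows. It would be useful to know how quickly the required fill rate may approach one before the divisibility rule fails.
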